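# The Consistency of Online SVM Classification Based on Markov Sampling: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we determine exactly which Markov chains a classifier can be learned from. A stationary chain has a bottleneck if sets whose probability is bounded away from 0 and 1 can have arbitrarily small escape probability. Without a bottleneck, the last iterate of the online support vector machine (SVM), run with one fixed schedule, is Bayes consistent whatever data are attached to the states. With a bottleneck, no learning rule has this property, even one that knows the chain. We also go beyond Markov samples. The strong mixing coefficients of any process are at most 1/4, and we prove that one fixed online SVM is consistent for every stationary ergodic process for which a single coefficient is below 1/4. This gives a universally consistent classifier for all α-mixing processes, with no condition on the mixing rate. The constant 1/4 cannot be included.**

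***Index Terms*— Conductance, Markov sampling, online support vector machine (SVM) classification, strong mixing, universal consistency.**

## I. Introduction

ONLINE support vector machine (SVM) classification reads each training sample once, which makes it a natural method for data that arrive in time. For independent identically distributed (i.i.d.) samples, one choice of parameters makes SVM consistent for every distribution [2]–[4]. Data that arrive in time are seldom independent, and a large literature has tried to recover this property under dependence. Yu [5] studied empirical processes of β-mixing sequences. Modha and Masry [6] treated regression with exponentially α-mixing observations. Györfi *et al.* [7] developed nonparametric estimation under various mixing conditions. Agarwal and Duchi [8] bounded the risk of averaged online predictors under β- and φ-mixing. Xu *et al.* [1] raised the question of the consistency and generalization of online SVM under Markov sampling, and studied it for uniformly ergodic Markov chains (u.e.M.c.). Recent work covers chains with a spectral gap [9], regenerative processes [10], and processes for which the learner has a simulator [11].

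Some condition beyond ergodicity is unavoidable. Adams and Nobel [12] and Nobel [13] proved that no density estimator and no classification rule is consistent for all stationary ergodic processes. Hanneke [14] showed that, among general processes, no single rule that trains and then stops updating can learn whenever learning is possible. The closest positive result is that of Steinwart *et al.* [15]. For every process with a law of large numbers, they found a regularization sequence that makes the offline SVM consistent. That sequence depends on the process, and their explicit sequences require a known polynomial decay of the mixing coefficients.

These works leave two questions open. First, where between uniform ergodicity and ergodicity does learning from a Markov chain become impossible? Second, is α-mixing itself enough, or must its rate be known? Under β-mixing, one can couple the sample with independent blocks at an additive cost. Under α-mixing this coupling is unavailable, and the usual covariance bounds multiply the mixing coefficient by a complexity factor that grows with the sample size.

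In this paper, we answer both questions. A chain can be learned from if and only if it has no bottleneck, and in that case the online SVM of [1] already learns from it (Theorem 2). For general stationary ergodic samples, no mixing rate is needed, and the mixing coefficients need not even tend to zero (Theorem 3). To our knowledge, neither the characterization nor the existence of a consistent rule for all α-mixing processes was known.

Section II fixes the notation. Section III treats Markov samples, and Section IV treats mixing samples. Section V concludes, and the appendices contain the proofs.

## II. Preliminaries

### A. Online SVM Classification Algorithm

Let $\mathcal X$ be an uncountable compact metric space and $\mathcal Z=\mathcal X\times\{-1,1\}$. Let $K$ be a Mercer kernel with $K(x,x)\le1$ whose reproducing kernel Hilbert space $\mathcal H_K$ is dense in $\mathcal C(\mathcal X)$. The Gaussian kernel on $[0,1]^d$ is an example. We write $K_x=K(x,\cdot)$, so that $\|f\|_\infty\le\|f\|_K$.

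The samples $z_t=(x_t,y_t)$ form a stationary sequence with marginal law $\Pi$. The misclassification error of a classifier $h$ is $\mathcal R(h)=\Pi\{h(x)\ne y\}$, and $\mathcal R^*$ is its minimum over measurable classifiers.

*Definition 1:* The online SVM [1], [4] is given by $f_1=0$ and

$$f_{t+1}=(1-\eta_t\lambda_t)f_t+\eta_t\,y_tK_{x_t}\,\mathbf 1\{y_tf_t(x_t)\le1\}.\tag{1}$$

We take $\eta_1,\lambda_1\in(0,1]$ and use one of the schedules

$$\eta_t=\eta_1t^{-a},\quad\lambda_t=\lambda_1t^{-b},\qquad0<b<a<1-2b,\tag{2}$$

$$\eta_t=\eta_1t^{-a},\quad\lambda_t=\lambda_1(1+\ln t)^{-b},\qquad0<a,b<1.\tag{3}$$

Schedule (2) includes the exponents of [1, Proposition 2]. Under either schedule,

$$\rho_T=\frac{\eta_T}{\lambda_T}\quad\text{and}\quad\omega_T=\frac{\ln T}{T\eta_T\lambda_T^2}$$

tend to zero polynomially in $T$.

*Definition 2:* A *rule* is a sequence of measurable, possibly randomized, maps that assign a classifier $h_T$ to $z_1,\dots,z_T$. It is *consistent* for a sample sequence if $E\,\mathcal R(h_T)\to\mathcal R^*$.

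For the online SVM, $h_T=\operatorname{sgn}(f_{T+1})$, and we write $\mathrm{Ex}(T)=E\,\mathcal R(h_T)-\mathcal R^*$.

Let $\ell(f,z)=(1-yf(x))_+$ be the hinge loss. Let $[v]$ denote the truncation of $v$ to $[-1,1]$, and put $\bar\ell(f,z)=1-y[f(x)]$. Then $0\le\bar\ell\le\min\{2,\ell\}$. Denote the $\Pi$-expectations of these losses by $\mathcal E(f)$ and $\bar{\mathcal E}(f)$. The comparison theorem of [16], applied to $[f]$, gives

$$\mathcal R(\operatorname{sgn}f)-\mathcal R^*\le\bar{\mathcal E}(f)-2\mathcal R^*.\tag{4}$$

The regularization error is

$$\mathcal D(\lambda)=\inf_{f\in\mathcal H_K}\Big\{\mathcal E(f)-2\mathcal R^*+\frac\lambda2\|f\|_K^2\Big\}.$$

Since $\mathcal H_K$ is dense in $\mathcal C(\mathcal X)$, we have $\mathcal D(\lambda)\to0$ as $\lambda\to0$ for every $\Pi$.

### B. Markov Chains Without Bottlenecks

Let $\{S_t\}$ be a stationary Markov chain on a standard Borel space, with transition operator $P$ and stationary law $\mu$. It need not be reversible.

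*Definition 3:* An *emission* is a probability kernel from the state space to $\mathcal Z$. Given the chain, the samples are drawn independently, with $z_t$ following the law that the emission assigns to $S_t$. The chain is *learnable* if some rule is consistent for every emission.

The setting of [1] is the case $z_t=S_t$. The rule in Definition 3 may be designed with full knowledge of the chain. It sees only the samples, and it does not know the emission.

Put $Q(A,A')=\operatorname{Prob}\{S_1\in A,\,S_2\in A'\}$. Stationarity gives $Q(A,A^c)=Q(A^c,A)\le1/2$.

*Definition 4:* For $0<s\le1/3$, let

$$\Phi(s)=\inf\{Q(A,A^c):\ s\le\mu(A)\le1-s\},$$

with $\Phi(s)=1/2$ if there is no such set. The chain has a *bottleneck* if $\Phi(s)=0$ for some $s$.

*Remark 1:* The function $\Phi$ is a variant of the $s$-conductance of Lovász and Simonovits [17]. Its positivity is the analog of strong ergodicity for group actions [18], and is closely related to weak Poincaré inequalities [19]. Three examples show its scope.

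1) *Positive Harris recurrent chains have no bottleneck.* For these chains, $\beta_n=\int d_{TV}\big(n^{-1}\sum_{t=1}^nP^t(u,\cdot),\mu\big)\,d\mu(u)\to0$ [20]. Since $\operatorname{Prob}\{S_1\in A,S_{1+t}\notin A\}\le tQ(A,A^c)$, we get $\Phi(s)\ge(s/2-\beta_n)/n$. This covers u.e.M.c., periodic chains, and chains that converge arbitrarily slowly.

2) *Convergence in total variation is unnecessary.* On $\mathbb R^{\mathbb N}$, let $S_{t+1}=cS_t+\sqrt{1-c^2}\,\xi_t$, where $0<c<1$ and the $\xi_t$ have i.i.d. standard normal coordinates. Every $P^t(u,\cdot)$ is singular to $\mu$. However, the spectral gap is $1-c$, so $\Phi(s)\ge(1-c)s/2$.

3) *Ergodicity and reversibility are not enough.* Let $S_{t+1}=S_t\pm\theta \bmod 1$, with $\theta$ irrational and fair signs. For an integer $q\geq 1$, the set $A=\{u:qu\bmod1<1/2\}$ has measure $1/2$, and $Q(A,A^c)$ is the distance from $q\theta$ to $\mathbb Z$. Hence the chain has a bottleneck.

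### C. Strong Mixing Coefficients

*Definition 5:* For a stationary sequence, extended to all $t\in\mathbb Z$, let

$$\alpha(\tau)=\sup|\operatorname{Prob}(A\cap A')-\operatorname{Prob}(A)\operatorname{Prob}(A')|,$$

where $A\in\sigma(z_t:t\le0)$ and $A'\in\sigma(z_t:t\ge\tau)$. The sequence is *α-mixing* if $\alpha(\tau)\to0$.

Every process satisfies $\alpha(\tau)\le1/4$. Each of β-, φ-, and ρ-mixing implies α-mixing, which in turn implies ergodicity [21].

## III. Estimating Misclassification Error

For a bounded function $\psi$ on $\mathcal Z$, write

$$\operatorname{dev}_m(\psi)=\Big|\frac1m\sum_{t=1}^m\psi(z_t)-\int\psi\,d\Pi\Big|,\qquad\Delta_m(B)=E\sup_{\|f\|_K\le B}\operatorname{dev}_m(\bar\ell(f,\cdot)).$$

We first reduce the error of the last iterate to the deviation on one short block. This step uses only stationarity.

*Proposition 1:* Use schedule (2) or (3), and put $B_T=\sqrt{3/\lambda_T}$. For every stationary sample sequence, $T\ge2$, and $m\ge1$,

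$$\mathrm{Ex}(T)\le\mathcal D(\lambda_T)+\Delta_m(B_T)+2m\eta_T+2\sqrt{\rho_T}+54\,\omega_T.\tag{5}$$

Appendix A contains the proof. The next estimate shows that a chain without a bottleneck, like an i.i.d. sequence, controls any subexponential number of averages at once.

*Proposition 2:* Suppose that $\Phi(s)>0$. For every emission and every finite family $\Psi$ of measurable functions $\mathcal Z\to[0,1]$,

$$E\max_{\psi\in\Psi}\operatorname{dev}_m(\psi)\le2s+\frac4{\Phi(s)}\sqrt{\frac{\ln(2|\Psi|)}m}.\tag{6}$$

These estimates lead to the following finite-sample bounds.

*Theorem 1:* Let $\{S_t\}$ be a stationary Markov chain and $0<s\le1/3$.

1) Suppose that $\Phi(s)>0$, and use schedule (2) or (3). For every emission and $T\ge2$,
$$\mathrm{Ex}(T)\le\mathcal D(\lambda_T)+4s+C\,\frac{\rho_T^{1/8}\sqrt{\ln T}}{\Phi(s)}+54\,\omega_T,\tag{7}$$
where $C$ depends only on the schedule.

2) Suppose that $T\Phi(s)<1/4$. For every rule, there is an emission supported on two points such that $\mathcal R^*=0$ and $E\,\mathcal R(h_T)\ge s/8$.

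Proposition 2 and Theorem 1 are proved in Appendix B. Part 2) does not by itself rule out consistency, because its emission changes with $T$. Our first main result closes this gap.

*Theorem 2:* For a stationary Markov chain, the following statements are equivalent.

1) The chain has no bottleneck.
2) The online SVM (1), with any schedule (2) or (3), is consistent for every emission.
3) The chain is learnable.

The proof is in Appendix C. Theorem 2 replaces the uniform ergodicity assumed in [1] by a condition that cannot be weakened for any algorithm. It also shows that, for consistency, knowing the chain gives no advantage over running (1) with a fixed schedule.

*Remark 2:* A stationary start is not essential. The proof of Proposition 1 approximates $f_{T+1}$ by a function of the last $T/2$ samples. For another initial law, it is therefore enough to add $2d_{TV}(\operatorname{law}(S_{\lceil T/2\rceil}),\mu)$ to (7). In particular, (1) is consistent for every aperiodic positive Harris recurrent chain, from every initial state.

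*Remark 3:* We have not optimized the exponent in (7). A distribution-dependent term such as $\mathcal D(\lambda_T)$ is necessary, since no rate holds for all $\Pi$ even with i.i.d. samples [22, Ch. 7]. The rate stated in [1, Theorem 1] has no such term, and we do not use it.

## IV. Online SVM Classification With Unknown Mixing Rate

We now drop the Markov property. For a measurable partition of $\mathcal Z$, let $\nu_m$ be the vector of empirical cell frequencies of $z_1,\dots,z_m$, and let $\nu$ be the vector of cell probabilities. Define

$$d(m,k)=\sup E\,d_{TV}(\nu_m,\nu),$$

where the supremum runs over partitions with at most $k$ cells. The following estimate is the key step. It holds for sequences in any standard Borel space.

*Proposition 3:* Let the sample sequence be stationary.

1) For $m\ge16$, $k\ge2$, and $\tau\ge1$,
$$d(m,k)\le7\alpha(\tau)+3\sqrt\delta,\qquad\delta=4\sqrt{\frac{\ln k}{\ln m}}+\frac{2\tau}{m^{1/4}}.\tag{8}$$

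2) Suppose that the sequence is ergodic and that $\alpha(\tau)<1/4$ for some $\tau$. Then $d(m,k)\to0$ whenever $m\to\infty$ and $\ln k/\ln m\to0$.

In (8), the mixing coefficient is not multiplied by any function of $k$. The complexity of the model can therefore grow on a schedule that ignores the mixing rate. This gives our second main result.

*Theorem 3:* The online SVM (1) with schedule (3) is consistent for every stationary ergodic sample sequence such that $\alpha(\tau)<1/4$ for some $\tau$. In particular, it is consistent for every stationary α-mixing sequence.

The strict inequality is essential. Allowing equality admits all stationary ergodic sequences, for which no rule is consistent [13]. Thus the impossibility in [13] is caused entirely by processes whose mixing coefficients take the largest possible value at every lag.

The same estimate applies to the problems of [15] and [12].

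*Corollary 1:* For every stationary ergodic sequence with $\alpha(\tau)<1/4$ for some $\tau$, the following hold.

1) The offline SVM, which minimizes $T^{-1}\sum_{t\le T}\ell(f,z_t)+\frac12\lambda_T\|f\|_K^2$ with $\lambda_T$ from (3), is consistent.
2) If the observations lie in $\mathbb R^d$ and have a density, the histogram with cubes of side $1/\ln T$ has expected $L^1$ error tending to zero.

The results of this section are proved in Appendix D.

## V. Conclusion

We showed that a stationary Markov chain is learnable exactly when it has no bottleneck, and that the ordinary online SVM learns from every such chain. For general stationary ergodic samples, any nontrivial bound on one strong mixing coefficient is enough. Both results come from the same obstruction, namely random bits that remain unchanged for arbitrarily long times.

Several questions remain. We do not know whether Theorem 3 holds for the polynomial schedule (2), or whether Corollary 1 holds almost surely. Our results also do not cover the sampler of [1, Algorithm 1], whose transition probabilities change with the current classifier.

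## Appendix A

*Proof of Proposition 1:* Let $\partial(f,z)=-yK_x\mathbf 1\{yf(x)\le1\}$, which is a subgradient of $\ell(\cdot,z)$ at $f$. Recursion (1) gives

$$\|f_{t+1}\|_K\le(1-\eta_t\lambda_t)\|f_t\|_K+\eta_t,\qquad\|f_{t+1}\|_K^2\le(1-\eta_t\lambda_t)\|f_t\|_K^2+3\eta_t.$$

Since $\lambda_t$ is nonincreasing, induction yields

$$\|f_t\|_K\le\min\{1/\lambda_t,\sqrt{3/\lambda_t}\},\qquad\|f_{t+1}-f_t\|_K\le2\eta_t.\tag{9}$$

The same bounds hold for a run with constant parameters.

Fix $T$, and put $\eta=\eta_T$, $\lambda=\lambda_T$, and $W=\lceil\ln T/(\eta\lambda)\rceil\le3\ln T/(\eta\lambda)$. If $W>T/2$, then $\omega_T\ge1/6$ and (5) is trivial. We assume that $W\le T/2$.

*Step 1 (Forgetting):* Let $M_z(f)=(1-\eta\lambda)f-\eta\,\partial(f,z)$. Subgradients are monotone, and $\|\partial(f,z)-\partial(g,z)\|_K\le1$. Hence

$$\|M_zf-M_zg\|_K^2\le(1-\eta\lambda)^2\|f-g\|_K^2+\eta^2.$$

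Put $r=\sqrt{\rho_T}$. The map $e\mapsto((1-\eta\lambda)^2e^2+\eta^2)^{1/2}$ is nondecreasing, is $(1-\eta\lambda)$-Lipschitz, and is at most $r$ at $e=r$. Therefore

$$(\|M_zf-M_zg\|_K-r)_+\le(1-\eta\lambda)(\|f-g\|_K-r)_+.\tag{10}$$

For $T-W<t\le T$, both $\eta_t/\eta$ and $\lambda_t/\lambda$ lie between $1$ and $T/t\le1+2W/T$. By (9),

$$\|f_{t+1}-M_{z_t}f_t\|_K\le8\eta W/T.$$

For $t>W$, define $F_t=M_{z_{t-1}}\circ\dots\circ M_{z_{t-W}}(0)$. Iterating (10) and using $(1-\eta\lambda)^W\le1/T$, we obtain

$$\|f_{T+1}-F_{T+1}\|_K\le r+\frac{1+8W}{T\lambda}\le r+27\omega_T.$$

Let $g_1=0$ and $g_{t+1}=M_{z_t}g_t$ for all $t\ge1$. In the same way, $\|g_t-F_t\|_K\le r+27\omega_T$ for every $t>W$. By stationarity, the law of $F_t$ does not depend on $t$. Since $\bar{\mathcal E}$ is 1-Lipschitz,

$$E\,\bar{\mathcal E}(f_{T+1})\le E\,\bar{\mathcal E}(g_t)+2r+54\omega_T\qquad\text{for all }t>W.\tag{11}$$

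*Step 2 (The constant run):* The vector $\partial(g_t,z_t)+\lambda g_t$ has norm at most 2 and is a subgradient of $\ell(\cdot,z_t)+\frac\lambda2\|\cdot\|_K^2$ at $g_t$. For every fixed $f\in\mathcal H_K$, it follows that

$$\bar\ell(g_t,z_t)\le\ell(f,z_t)+\frac\lambda2\|f\|_K^2+\frac{\|g_t-f\|_K^2-\|g_{t+1}-f\|_K^2}{2\eta}+2\eta.\tag{12}$$

Let $N$ be a multiple of $m$, and split $1,\dots,N$ into blocks of length $m$. By (9), the first iterate of a block has norm at most $B_T$, and its average distance to the iterates of that block is at most $(m-1)\eta$. Thus

$$\frac1N\sum_{t\le N}E\,\bar{\mathcal E}(g_t)\le\frac1N\sum_{t\le N}E\,\bar\ell(g_t,z_t)+\Delta_m(B_T)+2(m-1)\eta.$$

We insert (12), let $N\to\infty$, and take the infimum over $f$. The upper limit of the left side is at most $2\mathcal R^*+\mathcal D(\lambda)+\Delta_m(B_T)+2m\eta$. Now (11) and (4) give (5). ∎

## Appendix B

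We begin with two lemmas. The first uses random projection, as in [23]. For $B\ge1$ and $0<\epsilon\le1$, put

$$H(B,\epsilon)=3B^2\epsilon^{-2}\ln(5B/\epsilon).$$

*Lemma 1:* There is a random family $\Psi$ of functions $\mathcal Z\to[0,2]$, independent of the sample, such that $2|\Psi|\le e^{H(B,\epsilon)}$ and

$$\Delta_m(B)\le16\epsilon+E\max_{\psi\in\Psi}\operatorname{dev}_m(\psi).$$

All members of $\Psi$ are constant on the cells of one partition, also independent of the sample, with at most $e^{H(B,\epsilon)}$ cells.

*Proof:* The set $\{K_x\}$ is compact. Hence there is a finite-rank orthogonal projection $\Gamma$ with $\|K_x-\Gamma K_x\|_K\le\epsilon/B$ for all $x$. Put $n=\lceil B^2/\epsilon^2\rceil$. Let $\Lambda:\mathcal H_K\to\mathbb R^n$ be $\Gamma$ followed by a matrix with independent $N(0,1/n)$ entries.

For $u,v$ in the unit ball, $\langle\Lambda u,\Lambda v\rangle$ has mean $\langle u,\Gamma v\rangle_K$ and variance at most $2/n$. In particular, $\operatorname{Prob}\{\|\Lambda u\|>2\}\le2/(9n)$.

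Take an $(\epsilon/B)$-net $\mathcal N$ in the ball of radius 2 of $\mathbb R^n$, with $|\mathcal N|\le(5B/\epsilon)^n$. Let $q(u)$ be a point of $\mathcal N$ nearest to $\Lambda u$. The family consists of

$$\psi_v(z)=1-y\big[B\langle v,q(K_x)\rangle\big],\qquad v\in\mathcal N.$$

The partition is given by the value of $(q(K_x),y)$. Both size bounds follow from $2|\mathcal N|\le e^{H(B,\epsilon)}$.

For $\|f\|_K\le B$ and every $z$,

$$E_\Lambda|\psi_{q(f/B)}(z)-\bar\ell(f,z)|\le\epsilon+\sqrt2\,\epsilon+4\epsilon+\frac8{9n}\le8\epsilon.$$

The four terms come from $\Gamma$, the variance, the rounding to $\mathcal N$, and the event that $\Lambda(f/B)$ or $\Lambda K_x$ has norm above 2. Hence, for every sample, $\operatorname{dev}_m(\bar\ell(f,\cdot))\le16\epsilon+E_\Lambda\max_v\operatorname{dev}_m(\psi_v)$. ∎

The second lemma recovers a spectral gap after a small set is discarded. Removing a maximal poorly expanding set is a known device (see [24]), and the rest is the usual proof of Cheeger's inequality [25]. For $u\in L^2(\mu)$, put

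$$\mathcal Q(u)=\langle u,(I-P)u\rangle_\mu=\tfrac12E\,(u(S_1)-u(S_2))^2.$$

*Lemma 2:* Let $\phi=\Phi(s)>0$. There is a set $G$ with $\mu(G)\ge1-s$ such that

$$\int_G(u-u_G)^2d\mu\le\frac2{\phi^2}\mathcal Q(u)\qquad\text{for all }u\in L^2(\mu),$$

where $u_G$ is the mean of $u$ on $G$.

*Proof:* Let $\bar Q$ be the average of the laws of $(S_1,S_2)$ and $(S_2,S_1)$, so that $\bar Q(A,A^c)=Q(A,A^c)$. Consider the sets $A$ with $\mu(A)\le s$ and $\bar Q(A,A^c)\le\phi\mu(A)$. This family contains $\emptyset$ and is closed under increasing countable unions. By exhaustion, it has a member $A$ that is maximal up to null sets. Put $G=A^c$. We claim that

$$\bar Q(D,G\setminus D)\ge\phi\mu(D)\qquad\text{if }D\subseteq G,\ \mu(D)\le\mu(G)/2.\tag{13}$$

If (13) fails, then $\mu(D)>0$, and $A'=A\cup D$ satisfies $\bar Q(A',A'^c)\le\phi\mu(A')<\phi$. Also, $\mu(A')\le(1+s)/2\le1-s$. The definition of $\Phi(s)$ then forces $\mu(A')<s$, which contradicts maximality.

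Let $v\ge0$ vanish on at least half of $G$. Integrating (13) over the level sets of $v^2$ and applying the Cauchy–Schwarz inequality, we get

$$\phi\int_Gv^2d\mu\le\frac12\iint_{G^2}|v(p)^2-v(p')^2|\,d\bar Q\le\Big(\iint_{G^2}(v(p)-v(p'))^2d\bar Q\Big)^{1/2}\Big(\int_Gv^2d\mu\Big)^{1/2}.$$

Let $c$ be a median of $u$ on $G$. We apply this to the positive and negative parts of $u-c$ and add, which gives $\phi^2\int_G(u-c)^2d\mu\le2\mathcal Q(u)$. Replacing $c$ by $u_G$ can only decrease the integral. ∎

*Proof of Proposition 2:* Put $\phi=\Phi(s)$ and $l=\ln(2|\Psi|)$.

*Step 1 (Reduction to $G$):* Let $\tilde\psi(p)$ be the mean of $\psi$ under the emission at the state $p$. Conditionally on the chain, Hoeffding's lemma shows that replacing every $\psi(z_t)$ by $\tilde\psi(S_t)$ costs at most $\sqrt{l/(2m)}$ in (6).

Let $V_\psi=\mathbf 1_G(\tilde\psi-\tilde\psi_G)$. Then $|V_\psi|\le1$, $\int V_\psi\,d\mu=0$, and

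$$\Big|\tilde\psi-\int\psi\,d\Pi-V_\psi\Big|\le\mathbf 1_{G^c}+s.$$

The right side does not depend on $\psi$, so passing to $V_\psi$ costs at most $2s$.

*Step 2 (Exponential moments):* We follow the Feynman–Kac method of [26]. For $V=V_\psi$, real $\theta$, and $u\in L^2(\mu)$, Lemma 2 gives

$$\theta\int Vu^2d\mu=\theta\int_GV(u-u_G)(u+u_G)\,d\mu\le\frac{2|\theta|\sqrt{2\mathcal Q(u)}}\phi\|u\|_\mu\le\mathcal Q(u)+\frac{2\theta^2}{\phi^2}\|u\|_\mu^2.$$

Thus the bounded operator $\mathcal L=P-I+\theta V$ satisfies $\langle u,\mathcal Lu\rangle_\mu\le2\theta^2\phi^{-2}\|u\|_\mu^2$. Differentiating $\|e^{t\mathcal L}u\|_\mu^2$ shows that $\|e^{m\mathcal L}\|\le\exp(2m\theta^2/\phi^2)$.

Let $\tilde S$ be the continuous-time process that stays at $S_t$ for a time $e_t$, where the $e_t$ are independent standard exponential variables. Its generator is $P-I$, so

$$E\exp\Big(\theta\int_0^mV(\tilde S(t))\,dt\Big)=\langle1,e^{m\mathcal L}1\rangle_\mu\le e^{2m\theta^2/\phi^2}.$$

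Summing over $\pm V_\psi$ and optimizing $\theta$, we obtain

$$E\max_\psi\Big|\int_0^mV_\psi(\tilde S(t))\,dt\Big|\le\frac{\sqrt{8ml}}\phi.$$

*Step 3 (Discrete time):* By Jensen's inequality in the variables $e_t$,

$$E\max_\psi\Big|\sum_{t\le m}V_\psi(S_t)\Big|\le E\max_\psi\Big|\sum_{t\le m}e_tV_\psi(S_t)\Big|\le\frac{\sqrt{8ml}}\phi+E\Big|\sum_{t\le m}e_t-m\Big|.$$

The last term is at most $\sqrt m$. We divide by $m$ and add the costs of Step 1. Since $\phi\le1/2$ and $l\ge\ln2$, this gives (6). ∎

*Proof of Theorem 1:* 1) We may assume that $\rho_T\le1$. Lemma 1 and Proposition 2 give

$$\Delta_m(B_T)\le16\epsilon+4s+\frac8{\Phi(s)}\sqrt{\frac{H(B_T,\epsilon)}m}.$$

Take $\epsilon=\rho_T^{1/8}$ and $m=\lceil(\eta_T\lambda_T)^{-1/2}\rceil$. Then $m\eta_T\le2\sqrt{\rho_T}$ and $H(B_T,\epsilon)/m\le9\rho_T^{1/4}\ln(5B_T/\epsilon)$. The logarithm is $O(\ln T)$, so (7) follows from (5).

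2) Choose $A$ with $s\le\mu(A)\le1/2$ and $Q(A,A^c)<1/(4T)$. The states $S_1,\dots,S_T$ all avoid $A$ with probability at least $1/2-TQ(A^c,A)\ge1/4$.

Fix $x\ne x'$. Consider two emissions that both give $(x,1)$ outside $A$, and give $(x',1)$ and $(x',-1)$, respectively, on $A$. Both have $\mathcal R^*=0$. When the chain avoids $A$, they produce the same sample, so the prediction at $x'$ is wrong for one of them. The two expected errors therefore sum to at least $s/4$. ∎

## Appendix C

We need the fact that almost invariant events are almost independent of every fixed event. This is a standard observation in ergodic theory (see [18]).

*Lemma 3:* Let $\vartheta$ be the shift of a stationary ergodic process. Let $U_n$ be $\pm1$-valued random variables with

$$\operatorname{Var}U_n\ge c>0,\qquad\operatorname{Prob}\{U_n\ne U_n\circ\vartheta\}\to0.$$

Given $\epsilon>0$ and finitely many bounded random variables $F$, there is an integer $r$ with the following property. For every $n_0$, there are $n_1,\dots,n_r\ge n_0$ such that $|E[FU_{n_1}\cdots U_{n_r}]|\le\epsilon$ for each given $F$.

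*Proof:* For bounded $F$ and fixed $t$, stationarity and almost invariance give $E[FU_n]-E[(F\circ\vartheta^t)U_n]\to0$. We average over $t<N$ and let $N\to\infty$. By the mean ergodic theorem,

$$E[FU_n]-EF\cdot EU_n\to0.$$

Choosing the indices one after another, we can therefore make $E[FU_{n_1}\cdots U_{n_r}]$ arbitrarily close to $EF\prod_iEU_{n_i}$. This product has absolute value at most $|EF|(1-c)^{r/2}$. ∎

*Proof of Theorem 2:* For 1) ⇒ 2), let $T\to\infty$ and then $s\to0$ in (7). The implication 2) ⇒ 3) is immediate.

For 3) ⇒ 1), suppose that the chain has a bottleneck and that a rule $\{h_T\}$ is consistent for every emission. If the chain is not ergodic, there is a set with $0<\mu(A)\le1/2$ and $Q(A,A^c)=0$. The two emissions in the proof of Theorem 1 2) then work for all $T$, which is a contradiction. We may thus assume that the chain is ergodic.

We use a diagonal construction in the spirit of [12] and [13]. At each stage, we add a feature that predicts the label perfectly for a long time but is almost useless under $\Pi$.

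*Step 1 (Construction):* The space $\mathcal X$ contains a homeomorphic copy of $\{-1,1\}^{\mathbb N}$. We work in this copy and denote its uniform law by $\upsilon$.

Let $\sigma_1,\sigma_2,\dots$ be a finite or infinite list of $\pm1$-valued functions of the state, and let $i_1,i_2,\dots$ be distinct positions. The emission $\mathsf e(\sigma_1,\sigma_2,\dots)$ acts as follows at the state $p$:

- It draws $y=1$ with probability $3/4$, and $y=-1$ otherwise.
- It sets $x^{i_j}=y\,\sigma_j(p)$ for each function in the list.
- It fills all other coordinates with independent fair signs.

Put $\epsilon=1/200$, $\epsilon_j=2^{-j}\epsilon$, and $T_0=1$. For $j=1,2,\dots$, we make three choices in order.

First, we choose a finite set $I_j\subset\mathbb N$, disjoint from the earlier ones, with $|I_j|\ge2^{T_{j-1}}/\epsilon_j^2$.

Second, we note that $\mathsf e(\sigma_1,\dots,\sigma_{j-1},1)$ has Bayes error zero, because $x^{i_j}=y$. By consistency, we can choose $T_j>T_{j-1}$ such that

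$$E\,\mathcal R(h_{T_j})\le\epsilon\quad\text{under }\mathsf e(\sigma_1,\dots,\sigma_{j-1},1)\tag{14}$$

for each of the finitely many choices $i_1\in I_1,\dots,i_j\in I_j$.

Third, we choose $\sigma_j$ such that

$$E_\mu\big|E_\mu[\sigma_j\mid\sigma_1,\dots,\sigma_{j-1}]\big|\le\epsilon_j,\qquad\operatorname{Prob}\{\sigma_j(S_1)=\dots=\sigma_j(S_{T_j})=1\}\ge\frac12-\epsilon.\tag{15}$$

To see that this is possible, apply Lemma 3 to the $\pm1$ indicators of a sequence of sets witnessing the bottleneck. Take the variables $F$ to be the indicators of the atoms of $(\sigma_1,\dots,\sigma_{j-1})(S_1)$, and the accuracy to be $2^{-j}\epsilon_j$. The resulting product $\sigma_j$ satisfies the first condition. The number of factors does not depend on $n_0$, so $\operatorname{Prob}\{\sigma_j(S_1)\ne\sigma_j(S_2)\}$ can be made arbitrarily small. This gives the second condition.

*Step 2 (The limiting problem):* Let $\mathsf e_\infty=\mathsf e(\sigma_1,\sigma_2,\dots)$. By (15) and coupling one coordinate at a time, the law of $(\sigma_1,\sigma_2,\dots)$ under $\mu$ is within total variation $\epsilon$ of uniform. Hence, for any choice of positions, the marginal $\Pi$ of $\mathsf e_\infty$ is within $\epsilon$ of the law under which $x\sim\upsilon$ is independent of $y$. The constant classifier shows that $\mathcal R^*\le1/4$, so every $h$ satisfies

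$$\mathcal R(h)-\mathcal R^*\ge\tfrac12\upsilon\{h=-1\}-\epsilon.$$

Consistency therefore implies, for every choice of positions, that

$$\limsup_{j\to\infty}E\,\upsilon\{h_{T_j}=-1\}\le2\epsilon\quad\text{under }\mathsf e_\infty.\tag{16}$$

*Step 3 (The rule follows the slow feature):* The marginal of the emission in (14) is within $\epsilon$ of the law under which $x^{i_j}=y$ and all other coordinates are independent fair signs. Under that law, $x$ has density at least $1/2$ with respect to $\upsilon$. Thus (14) gives

$$E\,\upsilon\{x:h_{T_j}(x)\ne x^{i_j}\}\le4\epsilon.$$

We run this emission and $\mathsf e(\sigma_1,\dots,\sigma_j)$ with the same randomness. Their first $T_j$ samples coincide on the event in (15). Consequently, under $\mathsf e(\sigma_1,\dots,\sigma_j)$,

$$E\,\upsilon\{h_{T_j}=-1\}\ge\tfrac12\big(\tfrac12-\epsilon\big)-4\epsilon\ge\tfrac14-5\epsilon.\tag{17}$$

*Step 4 (The later features are hidden):* Now draw each $i_l$ uniformly from $I_l$, independently. Fix $j$, and condition on $i_1,\dots,i_j$ and on the first $T_j$ states and labels.

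For $l>j$, the coordinates in $I_l$ of the first $T_j$ samples form a matrix with $|I_l|$ columns. Its entries are independent fair signs, except that one uniformly placed column equals a prescribed vector. The likelihood ratio with respect to a matrix of fair signs is $2^{T_j}/|I_l|$ times the number of columns equal to that vector. This ratio has variance at most $2^{T_j}/|I_l|\le\epsilon_l^2$, so the total variation distance is at most $\epsilon_l$.

These matrices are conditionally independent. After averaging over positions, the laws of the first $T_j$ samples under $\mathsf e_\infty$ and $\mathsf e(\sigma_1,\dots,\sigma_j)$ are therefore within $\epsilon$. By (17), the average over positions of $E\,\upsilon\{h_{T_j}=-1\}$ under $\mathsf e_\infty$ is at least $1/4-6\epsilon$ for every $j$. Since $1/4-6\epsilon>2\epsilon$, this contradicts (16) by Fatou's lemma. ∎

## Appendix D

*Proof of Proposition 3:* We first find a time scale at which adjacent blocks have nearly the same histogram. If that histogram is not nearly deterministic, we extract from it a random bit on which the past and the future agree. The choice of scale is a pigeonhole argument similar to that of [27], and the extraction is the random hyperplane rounding of [28].

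Fix a partition with at most $k$ cells, and put $d=E\,d_{TV}(\nu_m,\nu)$.

*Step 1 (Choice of scale):* Let $\operatorname{Ent}$ denote Shannon entropy, and put $a_j=E\operatorname{Ent}(\nu_{2^j})\in[0,\ln k]$. For probability vectors $p,p'$, Pinsker's inequality gives

$$\operatorname{Ent}\Big(\frac{p+p'}2\Big)-\frac{\operatorname{Ent}(p)+\operatorname{Ent}(p')}2\ge\frac12d_{TV}(p,p')^2.$$

By stationarity, the histograms of two adjacent blocks of length $2^j$ thus have mean squared distance at most $2(a_{j+1}-a_j)$.

Put $J=\lfloor\frac14\log_2m\rfloor\ge\frac18\log_2m$. Some $j\in\{J,\dots,2J-1\}$ satisfies $a_{j+1}-a_j\le(\ln k)/J$. Let $L=2^j$, so that $m^{1/4}/2\le L\le\sqrt m$.

Let $\nu^-$ be the histogram of $z_{1-L},\dots,z_0$, and let $\nu^+$ be that of $z_\tau,\dots,z_{\tau+L-1}$. Shifting a block by one step changes its histogram by at most $1/L$. Hence

$$E\,d_{TV}(\nu^-,\nu^+)\le\sqrt{\frac{2\ln k}J}+\frac\tau L\le\delta,\qquad d_{TV}(\nu^-,\nu^-\circ\vartheta)\le\delta.\tag{18}$$

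Let $\nu'$ be an independent copy of $\nu^-$. We split $z_1,\dots,z_m$ into blocks of length $L$ and a remainder, and then use Jensen's inequality with $E\nu'=\nu$. This gives

$$d-m^{-1/2}\le E\,d_{TV}(\nu^-,\nu)\le E\,d_{TV}(\nu^-,\nu').\tag{19}$$

*Step 2 (Extraction of a bit):* Let $\xi_1,\dots,\xi_k$ be independent standard normal variables, independent of everything else. Put

$$\chi(p)=\operatorname{sgn}\Big(\sum_i\xi_i\sqrt{p_i}\Big).$$

Then $\operatorname{Prob}_\xi\{\chi(p)\ne\chi(p')\}=\theta/\pi$, where $\cos\theta=\sum_i\sqrt{p_ip_i'}$ and $0\le\theta\le\pi/2$. The standard Hellinger inequalities give

$$\frac{4\theta^2}{\pi^2}\le1-\cos\theta\le d_{TV}(p,p')\le\sin\theta\le\theta.$$

Therefore

$$\frac1\pi d_{TV}(p,p')\le\operatorname{Prob}_\xi\{\chi(p)\ne\chi(p')\}\le\frac12\sqrt{d_{TV}(p,p')}.\tag{20}$$

For fixed $\xi$, put $U=\chi(\nu^-)$ and $V=\chi(\nu^+)$. The variable $U$ depends only on times $t\le0$, and $V$ only on times $t\ge\tau$. They have the same law, and $\operatorname{Var}U=2\operatorname{Prob}\{\chi(\nu^-)\ne\chi(\nu')\}$. Here and below, variances and probabilities are taken with $\xi$ fixed. From (18)–(20), we obtain

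$$E_\xi\operatorname{Var}U\ge\frac2\pi\big(d-m^{-1/2}\big),\tag{21}$$

$$E_\xi\operatorname{Prob}\{U\ne V\}\le\frac{\sqrt\delta}2,\qquad E_\xi\operatorname{Prob}\{U\ne U\circ\vartheta\}\le\frac{\sqrt\delta}2.\tag{22}$$

*Step 3 (Part 1):* Definition 5 gives $\operatorname{Cov}(U,V)\le4\alpha(\tau)$. Hence

$$\operatorname{Var}U=2\operatorname{Prob}\{U\ne V\}+\operatorname{Cov}(U,V)\le2\operatorname{Prob}\{U\ne V\}+4\alpha(\tau).$$

Averaging over $\xi$ yields $d\le2\pi\alpha(\tau)+\frac\pi2\sqrt\delta+m^{-1/2}$, which implies (8).

*Step 4 (Part 2):* Suppose that the conclusion fails. Then there is a sequence of sample sizes and partitions along which $\delta\to0$ and $d\ge c>0$.

Far enough along this sequence, (21) gives $E_\xi\operatorname{Var}U\ge c/2$. Thus $\operatorname{Var}U\ge c/4$ on a set of $\xi$ of probability at least $c/4$. By (22), this set contains a $\xi$ with

$$\operatorname{Prob}\{U\ne V\}+\operatorname{Prob}\{U\ne U\circ\vartheta\}\le4\sqrt\delta/c.$$

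We obtain pairs $(U_n,V_n)$ such that $\operatorname{Prob}\{U_n\ne V_n\}\to0$ and the $U_n$ satisfy the hypotheses of Lemma 3.

Given $\epsilon>0$, apply that lemma with $F=1$ and with $n_0$ large. The products $\hat U=\prod_iU_{n_i}$ and $\hat V=\prod_iV_{n_i}$ then satisfy $|E\hat U|\le\epsilon$ and $\operatorname{Prob}\{\hat U\ne\hat V\}\le\epsilon$. They still depend only on times $t\le0$ and $t\ge\tau$, respectively. Therefore

$$4\alpha(\tau)\ge\operatorname{Cov}(\hat U,\hat V)\ge1-3\epsilon.$$

Letting $\epsilon\to0$ gives $\alpha(\tau)=1/4$, which is a contradiction. ∎

*Proof of Theorem 3:* Fix $\epsilon\in(0,1]$, and put $k_T=\lfloor e^{H(B_T,\epsilon)}\rfloor$. Under schedule (3),

$$\ln k_T=O\big((\ln T)^b\ln\ln T\big)=o(\ln T).$$

The functions in Lemma 1 take values in $[0,2]$ and are constant on cells. Hence

$$\Delta_m(B_T)\le16\epsilon+2d(m,k_T).\tag{23}$$

Take $m=\lceil\eta_T^{-1/2}\rceil$. Then $m\eta_T\to0$ and $\ln k_T/\ln m\to0$. Propositions 1 and 3 give $\limsup_T\mathrm{Ex}(T)\le16\epsilon$, and $\epsilon$ is arbitrary. ∎

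*Proof of Corollary 1:* 1) Comparison with $f=0$ shows that the minimizer $f_{\mathbf z}$ has norm at most $B_T$. Comparison with an arbitrary fixed $f$ then gives

$$E\,\bar{\mathcal E}(f_{\mathbf z})-2\mathcal R^*\le\mathcal D(\lambda_T)+\Delta_T(B_T).$$

We conclude by (4), Proposition 3, and (23) with $m=T$.

2) The $L^1$ bias of the histogram tends to zero because the side length does. The stochastic error is the sum, over cubes, of the absolute differences between empirical and true masses. A fixed ball meets $O((\ln T)^d)$ cubes, and their expected contribution tends to zero by Proposition 3. The other cubes contribute, in expectation, at most twice the probability outside the ball, which can be made arbitrarily small. ∎
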